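\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}{\operatorname{prob}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Analysis of the asymmetric equilibria of Poisson-picking winners-take-all games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When winners have to share a prize, identical agents have a reason to behave differently. Molina studied the pool in which $n$ agents bet on which of $m$ Poisson processes will have the most events, and obtained a condition on its symmetric equilibria for $m=2$. We study all Nash equilibria, for any fixed number of processes with fixed rates. In every equilibrium, the strategies are within $O(1/n)$ of the orthogonal projections of one common point onto faces of the simplex. A linear system in $m-1$ unknowns then tells whether a given pattern of supports carries exactly one equilibrium or none. This test needs the supports to be well connected and the solution to stay away from certain hyperplanes. As $n$ grows, it decides all but a vanishing fraction of the patterns, counted up to relabeling of the agents. These results hold for every pool in which each option can finish first alone. For Poisson-picking pools with any $n\ge3$, we also prove that exactly one equilibrium gives all agents the same support, and we list all equilibria for $m=2$, which settles a conjecture of Molina.
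\end{abstract}

\section{Introduction}

A \textbf{winners-take-all} pool can spread its participants over the options in more than one way. They may all randomize alike, they may divide the options among themselves, or they may do a little of each. The following example shows all three:

\begin{quote}
Three colleagues each stake a money unit on team A or on team B. Team A wins with probability $0.6$, and team B wins otherwise. Those who were right divide the stakes, which are returned if nobody was right.
\end{quote}

\noindent It is an equilibrium for everyone to pick A with probability $0.8$. It is also an equilibrium for two colleagues to pick A and the third to pick B. In a third kind of equilibrium, one colleague always picks A and the other two pick it with probability $0.6$. With $m$ teams, each agent has $2^m-1$ sets over which to randomize. We ask which assignments of these sets occur in equilibrium, and with which probabilities.

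The model is due to Molina \cite{Mol19}, whose main example is the \textbf{Poisson-picking} pool, where the options are ranked by independent Poisson counts $Y_1,\dots,Y_m$. His main theorem concerns symmetric equilibria with $n\ge3$ agents and two processes. Let $c=\prob(Y_1>Y_2)/\prob(Y_1<Y_2)$. The theorem says that everyone picks the favorite if $c\notin(\frac1{n-1},n-1)$, and that otherwise the equilibrium probability is a root of a certain polynomial. He conjectured that this equilibrium is unique and increases continuously with $c$. He also asked about the limit of many agents, and about the difference between symmetric and asymmetric equilibria.

The closest other work that we know of falls into four groups:

\begin{enumerate}[(a)]
\item Location games have the same payoffs, with a random consumer supplying the ranking. N\'u\~nez and Scarsini \cite{NS16,NS17} showed that pure and symmetric equilibria converge to the distribution of first places. Frongillo, Hsu, Monroe and Thilagar \cite{FHMT26} obtained explicit $O(1/n)$ rates for these two kinds of equilibria, and also allowed options that never come first. These papers exclude ties for first place, which Poisson counts do produce.

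\item Kets and Voorneveld \cite{KV07} found all equilibria of the minority game, which has two interchangeable options. Our comparison of two agents with equal supports extends their Lemma 2.2, and our treatment of two processes follows their Proposition 2.3.

\item For congestion games, Cominetti, Scarsini, Schr\"oder and Stier-Moses \cite{CSSS20} proved that aggregate equilibrium behavior approaches that of a nonatomic game. On parallel links with linear costs, the equilibria with given supports solve a linear system \cite{KP99}.

\item For strict rankings, symmetric equilibria appear in social choice as stable lotteries \cite{CRTW25,CZ26}.
\end{enumerate}

Our main result, Theorem \ref{th:main}, applies to any fixed random ranking in which every option can finish first alone, with ties allowed. It locates the strategy of each individual agent in every Nash equilibrium, including those that are neither pure nor symmetric. It also gives a linear test for the existence and uniqueness of an exact equilibrium with prescribed supports, which is conclusive for almost all patterns when $n$ is large (Corollary \ref{col:count}). The nonatomic limit cannot provide this information, since there every strategy is a best response. The proof uses the next term of the payoff, which turns out to be an inner product.

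Section \ref{sec:model} defines the model. Section \ref{sec:study} begins with exact results for Poisson-picking pools with any $n\ge3$, and then proves the main theorem. Section \ref{sec:numerical} works out some examples, and Section \ref{sec:discussion} describes the cases that remain undecided.

\section{Rigorous model definition}
\label{sec:model}

Throughout, $n\ge3$, $m\ge2$ and $[m]=\{1,\dots,m\}$.

\begin{definition}[\cite{Mol19}]
Let $X=(R_1,R_2,\dots)$ be a random ordered partition of $[m]$. In the \textbf{winners-take-all pool} $(n,m,X)$, each of $n$ agents pays one unit and picks an option in $[m]$ before $X$ is drawn. The pool is divided equally among the agents whose picks lie in the first block that contains any pick. In a \textbf{Poisson-picking pool}, the blocks are the level sets, from highest to lowest, of independent Poisson variables $Y_1,\dots,Y_m$ with positive rates $\lambda_1,\dots,\lambda_m$.
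\end{definition}

For $x\in\mathbb R^m$ and $S\subseteq[m]$, write $x(S)=\sum_{j\in S}x(j)$. Let
\[
A=\{x:x([m])=1\},\qquad V=\{h:h([m])=0\},
\]
and let $\Delta\subset A$ be the simplex of mixed strategies, with vertices $e_1,\dots,e_m$. Given a profile $\mathbf s=(s_1,\dots,s_n)$, let $u_{ij}$ be the expected fraction of the pool that agent $i$ receives by picking $j$. The corresponding payoff is $nu_{ij}-1$, so we can work with these shares. We abbreviate $R_1$ to $R$.

\begin{definition}
The partition $X$ is \textbf{regular} if $\rho=\min_j\prob(R=\{j\})>0$. In that case, let $p$ be the maximizer of $E[\log x(R)]$ over $x\in\Delta$, and put
\[
\ip xy=E\left[\frac{x(R)\,y(R)}{p(R)^2}\right].
\]
\end{definition}

Every Poisson-picking pool is regular. The point $p$ is the log-optimal portfolio \cite{CT06} for assets that pay one unit on finishing first. Regularity makes the objective strictly concave, and equal to $-\infty$ on the boundary, so $p$ is unique and positive. Regularity also makes $\ip\cdot\cdot$ an inner product, and all norms and projections below refer to it. For positive $x$, put $g_j(x)=E[\one_{j\in R}/x(R)]$. Since $\sum_jx(j)g_j(x)=1$, the optimality conditions give
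\begin{equation}\label{eq:foc}
g_j(p)=\ip{e_j}p=1\ \text{ for all }j,\qquad\text{and so}\qquad \ip hp=0\ \text{ for }h\in V.
\end{equation}
Without ties for first place, $p(j)$ is simply the probability that $j$ comes first.

For nonempty $S\subseteq[m]$, let $\Pi_S$ be the orthogonal projection of $A$ onto the affine hull of $\{e_j:j\in S\}$. For $k\in[m]$, define the affine function
\[
\ell_{S,k}(z)=\big(\Pi_{S\cup\{k\}}z\big)(k).
\]

\begin{definition}
A \textbf{pattern} is a list $(S_1,\dots,S_n)$ of nonempty subsets of $[m]$. A profile has this pattern if each $s_i$ has support exactly $S_i$. The \textbf{connectivity} $\kappa$ of a pattern is the minimum, over $\emptyset\ne J\subsetneq[m]$, of the number of agents $i$ for which $S_i$ meets both $J$ and its complement. If $\kappa\ge1$, the \textbf{center} $z^*\in A$ and the \textbf{margin} $\gamma$ are given by
\begin{equation}\label{eq:center}
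\sum_{i=1}^n\Pi_{S_i}z^*=np,\qquad\qquad \gamma=\min_{i,k}\ \ell_{S_i,k}(z^*).
\end{equation}
\end{definition}

\noindent Step 1 of the proof of Theorem \ref{th:main} shows that this linear system has a unique solution.

\section{Analytical study}
\label{sec:study}

\subsection{When the greedy choice is dominant}

Molina showed that it is an equilibrium for everyone to pick the favorite exactly when its odds $c$ against the runner-up are at least $n-1$ \cite[Section 3.1]{Mol19}. Above that threshold, we can rule out all other equilibria, for any number of processes.

\begin{theorem}\label{th:greedy}
Consider a Poisson-picking pool with $\lambda_1\ge\dots\ge\lambda_m$, and let $c=\prob(Y_1>Y_2)/\prob(Y_1<Y_2)$. If $c>n-1$, then picking process $1$ is strictly dominant. In particular, the pool has exactly one Nash equilibrium.
\end{theorem}

\begin{proof}
Fix $j\ge2$. Stochastic dominance gives $c_j:=\prob(Y_1>Y_j)/\prob(Y_1<Y_j)\ge c$, and $\lambda_j<\lambda_1$. Fix the picks of the other agents, with $a$ of them on $1$ and $b$ on $j$. We compare picking $1$ with picking $j$. The two give the same share when $Y_1=Y_j$.

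If $a+b=n-1$, picking $1$ gains at least $1/n$ when $Y_1>Y_j$ and loses at most $(n-1)/n$ when $Y_1<Y_j$, so it is strictly better. Otherwise, condition on all counts except $Y_1$ and $Y_j$. Let $M$ be the best count of the remaining $n-1-a-b$ agents, and suppose that $N$ of them attain it. Put
\[
\phi_a(y)=\frac{\one_{y>M}}{a+1}+\frac{\one_{y=M}}{a+1+N}.
\]

Suppose that $a=0$, and let $y>y'$. At $(Y_1,Y_j)=(y,y')$, picking $1$ gains $\phi_0(y)-\phi_b(y')$. This is nonnegative, and positive if $y>M\ge y'$. At the strictly less likely outcome $(y',y)$, it loses the same amount if $b=0$, and loses $\phi_b(y)\le\phi_0(y)-\phi_b(y')$ if $b\ge1$. So picking $1$ is strictly better.

Suppose that $1\le a\le n-2$. Picking $1$ gains $\phi_a(Y_1)\ge\phi_0(Y_1)/(n-1)$ when $Y_1>Y_j$, and loses at most $\phi_0(Y_j)$ when $Y_1<Y_j$. For $y\ge1$, let $f_1(y)=\prob(Y_1=y>Y_j)$ and $f_j(y)=\prob(Y_j=y>Y_1)$. With $(y)_k=y!/(y-k)!$, we have
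\[
\frac{f_1(y)}{f_j(y)}=\frac{\sum_{k=1}^y(y)_k\lambda_j^{-k}}{\sum_{k=1}^y(y)_k\lambda_1^{-k}}.
\]
This is a weighted average of the increasing sequence $(\lambda_1/\lambda_j)^k$. Passing from $y$ to $y+1$ multiplies the weights by $(y+1)/(y+1-k)$, which increases with $k$, and adds a new last term. The ratio is therefore nondecreasing in $y$, as is $\phi_0$. Chebyshev's sum inequality with weights $f_j$ gives $\sum\phi_0f_1\ge c_j\sum\phi_0f_j>(n-1)\sum\phi_0f_j$, as required.
\end{proof}

\subsection{Nash equilibria}

\subsubsection{Agents with the same support}

\begin{theorem}\label{th:same}
In any Nash equilibrium of a Poisson-picking pool with $n\ge3$, agents with the same support use the same strategy. There is exactly one equilibrium in which all agents have the same support, and in particular exactly one symmetric equilibrium.
\end{theorem}

\begin{proof}
We break ties continuously, as in the rank line of \cite{CLRVW25}. An agent whose pick lies in $R_l$ receives an independent score, uniform on $(-l,1-l)$, and the highest score takes the pool. This preserves expected shares. Given $X$, let $F_x$ be the distribution function of the score under strategy $x$, extended linearly to $x\in\mathbb R^m$. For $h\in V$,
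\begin{equation}\label{eq:top}
F_h(\tau)=\tau\,h(j)\qquad\text{if }R=\{j\}\text{ and }-1<\tau<0.
\end{equation}

Suppose that two agents use strategies $x,y$ with the same support, and put $h=x-y$. Hold the other agents fixed, and let $M$ be their highest score. Let $U(x',y')$ be the bilinear form giving the share of one of the two agents when it plays $x'$ and the other plays $y'$. For $x',y'\in\Delta$,
\[
U(x',y')+U(y',x')=1-E[F_{x'}(M)F_{y'}(M)],
\]
and hence $2U(h,h)=-E[F_h(M)^2]$. Each of the two agents is indifferent over the common support, so $U(h,x)=U(h,y)=0$. Thus $F_h(M)=0$ almost surely.

If some third agent picks $k$ with positive probability, then \eqref{eq:top} gives $h(k)=0$. Fix such a $k$, and let $j$ be an option that no third agent uses. With positive probability, $R_1=\{j\}$, $R_2=\{k\}$ and a third agent picks $k$. On that event $F_h(M)=-h(j)$. We conclude that $h=0$.

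A symmetric equilibrium exists \cite{Nas51}. For uniqueness we use the monotonicity argument for stable games \cite{HS09}. Let $x,y$ be symmetric equilibria and $h=x-y$. Deviating from $x$ to $y$ gives the share $E\int F_x^{n-1}dF_y\le1/n$, and likewise with $x,y$ exchanged. Put $T=\sum_{k=0}^{n-2}F_x^kF_y^{n-2-k}$, which is nondecreasing. Since $\int F_x^{n-1}dF_x=\int F_y^{n-1}dF_y=1/n$, integration by parts gives
\[
0\le E\int\big(F_x^{n-1}-F_y^{n-1}\big)\,dF_h=E\int TF_h\,dF_h=-\frac12E\int F_h^2\,dT.
\]
If $h(j)\ne0$ and $R=\{j\}$, then on $(-1,0)$ the function $F_h$ is nonzero by \eqref{eq:top}, and $T$ is strictly increasing because $n\ge3$. This contradicts the inequality, so $x=y$.
\end{proof}

Note that the proof applies to any winners-take-all pool with $\prob(R_1=\{j\},R_2=\{k\})>0$ for all $j\ne k$.

\subsubsection{Only two processes}

For $m=2$ and $c=\prob(Y_1>Y_2)/\prob(Y_1<Y_2)$, the coordinates of $p$ are $p_1=c/(1+c)$ and $p_2=1/(1+c)$. Define
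\[
D(0)=p_1-\frac1n,\qquad D(k)=\frac{p_1}{k+1}-\frac{p_2}{n-k}\quad(1\le k\le n-2),\qquad D(n-1)=\frac1n-p_2,
\]
with the conventions $D(-1)=+\infty$ and $D(n)=-\infty$.

\begin{theorem}\label{th:two}
Consider a Poisson-picking pool with $m=2$ and $n\ge3$. Fix a pattern with $a$ agents on $\{1\}$, $r$ agents on $\{1,2\}$, and the rest on $\{2\}$.
\begin{enumerate}[(a)]
\item If $r=0$, the profile is an equilibrium if and only if $D(a-1)\ge0\ge D(a)$.
\item If $r=1$, every profile with this pattern is an equilibrium when $D(a)=0$, and none is otherwise.
\item If $r\ge2$, the pattern has exactly one equilibrium when $D(a)>0>D(a+r-1)$, and none otherwise.
\end{enumerate}
For $\frac1{n-1}<c<n-1$, the probability $s$ of picking process $1$ in the symmetric equilibrium is determined by
\begin{equation}\label{eq:sym}
c=\frac{1+s+\dots+s^{n-2}}{1+(1-s)+\dots+(1-s)^{n-2}}.
\end{equation}
It is continuous and strictly increasing in $c$, as conjectured in \cite{Mol19}.
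\end{theorem}

\begin{proof}
If $k$ other agents pick $1$, the advantage of picking $1$ over picking $2$ is $\prob(Y_1\ne Y_2)D(k)$. Writing $1/n=(p_1+p_2)/n$, we see that the coefficients of $p_1$ in $D(0),\dots,D(n-1)$ are $1-\frac1n,\frac12,\frac13,\dots,\frac1n$. Those of $-p_2$ are the same in reverse order. So $D$ is strictly decreasing, and (a) and (b) follow.

For (c), Theorem \ref{th:same} shows that the mixing agents use a common probability $x\in(0,1)$. They are indifferent exactly when $E[D(a+\mathrm{Bin}(r-1,x))]=0$. This expectation decreases continuously and strictly from $D(a)$ to $D(a+r-1)$. An agent on $\{1\}$ faces stochastically fewer picks of $1$ than a mixing agent does, and an agent on $\{2\}$ faces more. At a root, both are therefore playing best responses.

Finally, $s\in(0,1)$ is a symmetric equilibrium exactly when picking $1$ yields the share $1/n$. With $t=1-s$, this reads $p_1(1-t^n)/s+p_2s^{n-1}=1$, or $p_1(t-t^n)=p_2(s-s^n)$. Dividing by $st$ gives \eqref{eq:sym}, whose right side increases continuously and strictly from $1/(n-1)$ to $n-1$.
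\end{proof}

\subsubsection{Any number of processes}

We now come to the main result.

\begin{theorem}\label{th:main}
Let $X$ be regular, as it is in every Poisson-picking pool. There is a constant $C$, depending only on $X$, such that the following hold in the pool $(n,m,X)$ for every $n\ge3$.
\begin{enumerate}[(a)]
\item For every Nash equilibrium, with pattern $(S_1,\dots,S_n)$, there is a point $z\in A$ such that for all $i$ and $k$,
\[
\|s_i-\Pi_{S_i}z\|\le\frac Cn,\qquad \ell_{S_i,k}(z)\ge-\frac Cn,\qquad \Big\|\frac1n\sum_{l=1}^ns_l-p\Big\|\le\frac Cn.
\]
\item A pattern with $\kappa\ge1$ has exactly one Nash equilibrium if $\gamma>C/\kappa$, and none if $\gamma<-C/\kappa$.
\item Whatever the margin, a pattern with $\kappa>C$ has at most one Nash equilibrium, and in it $\|s_i-\Pi_{S_i}z^*\|\le C/\kappa$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $X$. For a profile $\mathbf s$, put $d=d(\mathbf s)=\sum_is_i-np\in V$. For a pattern, let $Q_i:V\to V$ be the linear part of $\Pi_{S_i}$, which is an orthogonal projection, and let $L=\sum_iQ_i$.

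\step{Step 1: two facts about projections.}
First, there is $\mu>0$, depending only on $X$, with
\begin{equation}\label{eq:gap}
\ip h{Lh}=\sum_i\|Q_ih\|^2\ge\mu\kappa\|h\|^2\qquad(h\in V).
\end{equation}
To see this, put $f(j)=\ip h{e_j}$. The quantity $\max f-\min f$ is a norm on $V$. Cutting the sorted values of $f$ at their largest gap gives a set $J$ with $f(j)-f(k)\ge(\max f-\min f)/(m-1)$ for all $j\in J$, $k\notin J$. At least $\kappa$ supports $S_i$ contain such a pair, and for them $f(j)-f(k)=\ip{Q_ih}{e_j-e_k}=O(\|Q_ih\|)$. This proves \eqref{eq:gap}. In particular, the center is well defined when $\kappa\ge1$.

Second, if $x\in\Delta$ has support $S$ and $y\in A$, then
\begin{equation}\label{eq:kkt}
\ip{e_k-x}{x-y}\le0\ \text{ for all }k\quad\Longleftrightarrow\quad x=\Pi_Sy\ \text{ and }\ \ell_{S,k}(y)\ge0\ \text{ for all }k.
\end{equation}
The inner products on the left have average zero under $x$. They are therefore nonpositive on $S$ exactly when they vanish on $S$, that is, when $x=\Pi_Sy$. Assume this. For $k\in S$ we have $\ell_{S,k}(y)=x(k)>0$. For $k\notin S$, let $v=e_k-\Pi_Se_k$. Then $v(k)=1$ and $\Pi_{S\cup\{k\}}y=x+\ip v{y-x}v/\|v\|^2$. It follows that $\ip{e_k-x}{x-y}=\ip v{x-y}=-\|v\|^2\ell_{S,k}(y)$, which proves \eqref{eq:kkt}.

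\step{Step 2: $d$ is bounded in equilibrium.}
Let $y(j)=(1+\sum_ls_l(j))/n$, and let $N_i$ be the number of agents other than $i$ whose picks lie in $R$. Jensen's inequality, conditionally on $R$, gives
\[
u_{ij}\ge E\left[\frac{\one_{j\in R}}{1+N_i}\right]\ge\frac{g_j(y)}n.
\]
Some agent has equilibrium share at most $1/n$, so $g_j(y)\le1$ for every $j$. This implies $y(j)\ge\rho$. Since $\sum_jy(j)(1-g_j(y))=m/n$, we obtain $0\le1-g_j(y)\le m/(\rho n)$. By \eqref{eq:foc} and $y(j)\le2$,
\[
\sum_j\big(y(j)-p(j)\big)\big(1-g_j(y)\big)=E\left[\frac{(y(R)-p(R))^2}{y(R)\,p(R)}\right]\ge\frac\rho2\sum_j\big(y(j)-p(j)\big)^2.
\]
Hence $y-p=O(1/n)$. So there is $B_0$, depending only on $X$, with $\|d\|\le B_0$ in every equilibrium.

\step{Step 3: an exact form of the equilibrium conditions.}
Put $a_l=s_l(R)$ and $G(t)=\prod_l(1-ta_l)$. Let $G_i$ and $G_{il}$ be the same product with the indicated factors omitted, and define
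\[
I_0=\int_0^1G\,dt,\qquad I_1=\int_0^1tG\,dt,\qquad H_i=\int_0^1t^2G_i\,dt.
\]
We have $1/(1+N_i)=\int_0^1(1-t)^{N_i}dt$ and $E[(1-t)^{N_i}\mid R]=G_i=G+ta_iG+t^2a_i^2G_i$. Therefore
\[
u_{ij}=E\big[\one_{j\in R}\,(I_0+a_iI_1+a_i^2H_i)\big]+\varepsilon_{ij},
\]
where $\varepsilon_{ij}$ is the part of the share earned when $j\notin R$. Define $w,r_1,\dots,r_n\in V$, as polynomial functions of $\mathbf s$, by requiring that for all $h\in V$,
\begin{align}
\ip hw&=\ip hd+n^2E[h(R)I_0],\label{eq:w}\\
-\ip h{r_i}&=E\Big[h(R)\Big(a_i\big(n^2I_1-p(R)^{-2}\big)+n^2a_i^2H_i\Big)\Big]+n^2\sum_jh(j)\varepsilon_{ij}.\label{eq:r}
\end{align}
Put $z=z(\mathbf s)=p+d-w$. By \eqref{eq:foc}, these definitions give
\[
n^2\sum_jh(j)u_{ij}=\ip h{s_i-z-r_i}\qquad(h\in V).
\]
Take $h=e_k-s_i$ and apply \eqref{eq:kkt}. A profile with pattern $(S_1,\dots,S_n)$ is an equilibrium if and only if
\begin{equation}\label{eq:nash}
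s_i=\Pi_{S_i}(z+r_i)\quad\text{and}\quad\ell_{S_i,k}(z+r_i)\ge0\qquad\text{for all }i,k.
\end{equation}

\step{Step 4: estimates for $w$ and $r_i$.}
Let $\mathcal D_B$ be the convex set of profiles with $\|d\|\le B$. We claim that there is $K$, depending only on $X$, and for every $B$ there are $K_B$ and $n_B$, such that for $n\ge n_B$ and $\mathbf s,\mathbf s'\in\mathcal D_B$,
\begin{gather}
\|w\|\le K,\qquad\|r_i\|\le K_B/n,\label{eq:size}\\
\|w-w'\|\le K_B(\sigma+\eta/n),\qquad\|r_i-r_i'\|\le K_B(\sigma+\eta)/n.\label{eq:lip}
\end{gather}
Here primes denote values at $\mathbf s'$, while $\sigma=\max_i\|s_i-s_i'\|$ and $\eta=\|d-d'\|$. Step 7 will need $K$ to be independent of $B$.

Let $\theta=\frac12\min_jp(j)$. Choose $n_B\ge(1+B)^2$ so large that $\sum_la_l=np(R)+d(R)\ge\theta n+2$ on $\mathcal D_B$ for $n\ge n_B$. Then $G$, $G_i$ and $G_{il}$ are at most $e^{-\theta nt}$ on $[0,1]$, so their integrals against $t^k$ are at most $k!/(\theta n)^{k+1}$. In particular, $H_i=O(n^{-3})$.

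Let a dot denote the derivative along the segment from $\mathbf s'$ to $\mathbf s$, parametrized by $[0,1]$. From $G_l=G+ta_lG_l$ we get
\[
\dot G=-t\sum_l\dot a_lG_l=-t\,\dot d(R)\,G-t^2\sum_l\dot a_la_lG_l,\qquad \dot G_i=-t\sum_{l\ne i}\dot a_lG_{il}.
\]
Consequently,
\begin{equation}\label{eq:dots}
\dot I_0=-\dot d(R)I_1+O(\sigma n^{-2}),\qquad \dot I_1=O\big((\sigma+\eta)n^{-3}\big),\qquad \dot H_i=O(\sigma n^{-3}).
\end{equation}

At the profile $\mathbf p=(p,\dots,p)$ we have $G=(1-tp(R))^n$. Extending the integrals to $t=1/p(R)$ shows that, up to exponentially small errors,
\[
I_0=\frac1{(n+1)p(R)},\qquad I_1=\frac1{(n+1)(n+2)p(R)^2}.
\]
Since $E[h(R)/p(R)]=0$ for $h\in V$, the first formula gives $w(\mathbf p)=O(1)$. The second formula, together with \eqref{eq:dots} on segments starting at $\mathbf p$, gives
\begin{equation}\label{eq:I1}
n^2I_1-p(R)^{-2}=O\big((1+B)/n\big)\qquad\text{on }\mathcal D_B.
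\end{equation}
Differentiating \eqref{eq:w}, we find
\[
\ip h{\dot w}=E\big[h(R)\,\dot d(R)\,\big(p(R)^{-2}-n^2I_1\big)\big]+O(\sigma\|h\|),
\]
so $\dot w=O(\sigma+(1+B)\eta/n)$. This proves the bound on $w-w'$. Starting from $\mathbf p$, it also gives $w=O(1+(1+B)B/n)=O(1)$.

An agent who picks outside $R$ earns nothing unless all other agents also miss $R$. Thus $0\le\varepsilon_{ij}\le E[G_i(1)]\le e^{-\theta n}$. Moreover, $\varepsilon_{ij}$ is multilinear in the other strategies, and its derivative in $s_l(k)$ is its value at $s_l=e_k$, which lies between $0$ and $E[G_{il}(1)]$. So $\dot\varepsilon_{ij}=O(\sigma ne^{-\theta n})$. Substituting these bounds, \eqref{eq:dots} and \eqref{eq:I1} into \eqref{eq:r} and its derivative gives $r_i=O((1+B)/n)$ and $\dot r_i=O((1+B)(\sigma+\eta)/n)$. This proves the claim.

\step{Step 5: necessary conditions.}
Take $B=B_0$ and $n\ge n_{B_0}$. Part (a) follows from Step 2, \eqref{eq:nash} and \eqref{eq:size}. If $\kappa\ge1$, summing the equalities in \eqref{eq:nash} and subtracting \eqref{eq:center} gives
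\begin{equation}\label{eq:sum}
L(z-z^*)=d-\sum_iQ_ir_i.
\end{equation}
The right side is $O(1)$. By \eqref{eq:gap} and $\kappa\le n$, we get $z+r_i-z^*=O(1/\kappa)$. Now \eqref{eq:nash} gives $\gamma\ge-C/\kappa$ and $\|s_i-\Pi_{S_i}z^*\|\le C/\kappa$ for a suitable $C$. There are only finitely many patterns with $n<n_{B_0}$, so the same conclusions hold for them after enlarging $C$, with $z=p$ in (a).

\step{Step 6: uniqueness.}
Let $\mathbf s,\mathbf s'$ be equilibria with the same pattern, where $n\ge\kappa>C$, and put $\zeta=\|z-z'\|$. Both lie in $\mathcal D_{B_0}$. From \eqref{eq:nash}, \eqref{eq:lip} and $d=z-p+w$, we obtain
\[
\sigma\le\zeta+O\big((\sigma+\eta)/n\big),\qquad \eta\le\zeta+O(\sigma+\eta/n).
\]
Substituting the first bound into the second gives $\sigma+\eta=O(\zeta+(\sigma+\eta)/n)$. So $\sigma+\eta=O(\zeta)$ if $C$ is large. Subtracting the two instances of \eqref{eq:sum}, we get
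\[
\mu\kappa\zeta\le\|L(z-z')\|\le\eta+\sum_i\|r_i-r_i'\|=O(\zeta).
\]
For large $C$ this forces $\zeta=0$, and then $\sigma=0$. This completes (c).

\step{Step 7: existence.}
Suppose that $\gamma>C/\kappa$. Since $\sum_{k\in S}\ell_{S,k}=1$, we have $\gamma\le1$, and so $n\ge\kappa>C$. By Step 6, it is enough to find one equilibrium.

We first bound the center. Each $x=\Pi_{S_i}z^*$ is a strategy with support $S_i$. By \eqref{eq:kkt} and its proof, $\ip{e_j-e_k}{z^*}\le\ip{e_j-e_k}x=O(1)$ for $j\in S_i$ and all $k$. Every $j$ lies in some $S_i$, because $\kappa\ge1$. Hence $\|z^*-p\|\le K'$ for some $K'$ depending only on $X$.

Set $B=K+K'+1$, and take $C\ge n_B$. Let $\Omega$ be the compact convex set of all $(\hat d,\hat r_1,\dots,\hat r_n)\in V^{n+1}$ with $\|\hat d\|\le B$ and $\|\hat r_i\|\le K_B/n$. To a point of $\Omega$, associate
\[
\hat z=z^*+L^{-1}\Big(\hat d-\sum_iQ_i\hat r_i\Big),\qquad s_i=\Pi_{S_i}(\hat z+\hat r_i).
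\]
By \eqref{eq:gap}, $\|\hat z-z^*\|\le(B+K_B)/(\mu\kappa)$. For large $C$, it follows that $\|\hat z-z^*\|\le1$ and $\ell_{S_i,k}(\hat z+\hat r_i)>0$ for all $i,k$. So $\mathbf s$ is a profile with the given pattern. By construction $d(\mathbf s)=\hat d$, and thus $\mathbf s\in\mathcal D_B$. By \eqref{eq:size}, the continuous map
\[
(\hat d,\hat r_1,\dots,\hat r_n)\longmapsto\big(\hat z-p+w(\mathbf s),\ r_1(\mathbf s),\dots,r_n(\mathbf s)\big)
\]
sends $\Omega$ into itself. Brouwer's theorem gives a fixed point, at which $z(\mathbf s)=\hat z$ and $r_i(\mathbf s)=\hat r_i$. Then \eqref{eq:nash} holds, and $\mathbf s$ is an equilibrium.
\end{proof}

Part (a) identifies the limit asked about in \cite[Section 4]{Mol19}, for all equilibria and all $m$. It also shows that for large $n$, every equilibrium uses every process.

The order $1/\kappa$ in the condition for existence cannot be improved. Take two equal rates, $n$ odd, $a=(n-1)/2$ and $r\ge2$ in Theorem \ref{th:two}. Then $\kappa=r$ and $\gamma=1/(2r)$, but $D(a)=0$, so the pattern has no equilibrium.

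We next show that the test is almost always conclusive. Up to relabeling of the agents, a pattern is described by its \textbf{type} $\pi$, where $\pi_S$ is the fraction of agents with support $S$. There are $\Theta(n^{2^m-2})$ types.

\begin{corollary}\label{col:count}
Fix a regular $X$. There is $\nu\in[0,1]$ such that, as $n\to\infty$, Theorem \ref{th:main}(b) gives exactly one equilibrium per pattern for a fraction $\nu+o(1)$ of the types, and no equilibrium for a fraction $1-\nu+o(1)$. We have $\nu>0$ if and only if some $z\in A$ satisfies $\ell_{S,k}(z)>0$ for all $S,k$. This is the case if $m\le3$, and also if
\begin{equation}\label{eq:rare}
\prob(R=\{j\})>\tfrac12\prob(j\in R)\qquad\text{for all }j.
\end{equation}
In these cases there are $\Omega(n^{2^m-2})$ equilibria, no two of which differ only by a relabeling of the agents.
\end{corollary}

\begin{proof}
Let $\mathcal P$ be the open simplex of positive probability vectors $(\pi_S)$. On $\mathcal P$, the solution $z^*(\pi)$ of $\sum_S\pi_S\Pi_Sz=p$ is a rational function, and the margin $\gamma(\pi)=\min_{S,k}\ell_{S,k}(z^*(\pi))$ is continuous.

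The map $z^*:\mathcal P\to A$ is onto. Indeed, given $z$, put a small weight $\delta$ on each $S$ with $|S|\ge2$, and use the coordinates of $p-\delta\sum_{|S|\ge2}\Pi_Sz$ as the weights of the singletons. Since $\ell_{S,k}(e_k)=1$, none of the rational functions $\ell_{S,k}\circ z^*$ vanishes identically. So $\{\gamma=0\}$ has measure zero.

Let $\nu$ be the normalized volume of $\{\gamma>0\}$. As $\kappa\ge n\pi_{[m]}$, for each $\delta>0$ the theorem decides all types in $\mathcal P$ with $|\gamma|>\delta$ and $\pi_{[m]}>\delta$ once $n$ is large. The types become uniformly distributed in $\mathcal P$, so letting $\delta\to0$ gives the two limits. The criterion for $\nu>0$ follows from surjectivity and continuity.

For $m=2$ take $z=p$, and for $m=3$ take the incenter of the triangle $\Delta$. Finally, assume \eqref{eq:rare}, and put $T_{jk}=\ip{e_j}{e_k}p(k)$. This matrix is nonnegative, and its rows sum to $1$ by \eqref{eq:foc}. Also $p(j)=p(j)g_j(p)\le\prob(j\in R)$, so $T_{jj}\ge\prob(R=\{j\})/p(j)>1/2$. For any $S$, the map
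\[
y\longmapsto\Big(\big(1-\textstyle\sum_{k\in S\setminus\{j\}}T_{jk}y_k\big)/T_{jj}\Big)_{j\in S}
\]
therefore sends $[0,2]^S$ into $(0,2)^S$, and has a positive fixed point $y$. Let $x$ be the strategy on $S$ proportional to $p(k)y_k$. Then $\ip{e_j}{x-p}$ is constant on $S$, so $x=\Pi_Sp$. Thus every $\Pi_Sp$ is positive on $S$, and $z=p$ meets the criterion.
\end{proof}

\section{Numerical examples}
\label{sec:numerical}

We begin with three agents, two processes and $1<c<2$. The symmetric equilibrium is $s=3p_1-1$. Theorem \ref{th:two} shows that there are exactly six others. In three of them, two agents pick process $1$ and one picks process $2$. In the other three, one agent picks process $1$ and the other two pick it with probability $2s-1$. Averaged over the agents and the seven equilibria, the weight on process $1$ is $(5s+1)/7<s$.

For the rates $1.25$ and $1$, Molina reports $s\approx0.76$, and his simulations suggested a smaller average over all equilibria, near $0.70$ \cite[Section 5]{Mol19}. Our formula gives about $0.69$, and proves that the two quantities differ.

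Next take three processes with equal rates. By symmetry, $p$ is uniform and $(\Pi_Sz)(j)=z(j)+(1-z(S))/|S|$ for $j\in S$. Suppose that half of the agents have support $\{1,2\}$ and half have support $\{2,3\}$. Then $\kappa=n/2$, $z^*=(\frac49,\frac19,\frac49)$ and $\gamma=\frac13$. For large even $n$, this pattern has exactly one equilibrium, with strategies within $O(1/n)$ of $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$.

Suppose instead that the supports $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{3\}$ occur in the proportions $9:5:5:8$. Then $z^*=(\frac35,\frac35,-\frac15)$, and all four projections are strategies with the required supports. However, $\ell_{\{1,2\},3}(z^*)=-\frac15$, which reflects a profitable deviation from $\{1,2\}$ to process $3$. Since $\kappa=10n/27$, this pattern has no equilibrium for large $n$.

\section{Discussion}
\label{sec:discussion}

In a large regular pool, all equilibria diversify in the same way on average, since the average strategy is within $O(1/n)$ of $p$. They differ in how the agents divide that diversification among themselves. Given the supports, one point of an $(m-1)$-dimensional space describes the division.

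The test has limits. For $m\ge3$, it does not decide existence when $|\gamma|\le C/\kappa$ or when $\kappa=0$, and the latter case includes all pure profiles. Theorems \ref{th:same} and \ref{th:main}(a) still give necessary conditions there. Theorem \ref{th:two}(b) shows one difficulty: with a single mixing agent, existence can depend on an exact equality between the parameters. We have also not estimated $C$ in terms of the rates, so the test makes no explicit prediction for a given small $n$. Finally, we do not know whether $\nu>0$ for every Poisson-picking pool with four or more processes.

\end{document}
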